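\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{The sparsest parity checks that reach the channel capacity without
compression:\\ A transition in the coupling strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Messages with prescribed autocorrelations up to lag $l$ are described by an
Ising chain with pair couplings $y_1,\dots,y_l$. We ask how many message bits
a check of a MacKay--Neal code must contain, if it contains at most two
transmitted bits, for the uncompressed message to cross a binary symmetric
channel arbitrarily close to capacity with arbitrarily small bit error rate.
The worst value over $\sum|y_k|\le\beta$ is bounded in $l$ for $\beta<1/2$, and
is of order $l$ for $\beta>1/2$. For any binary source of positive entropy
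generated by a finite irreducible aperiodic Markov chain, the number is finite
if and only if some correlation function vanishes. For unbiased sources of this
kind, with entropy at least $H_2(p)$, $0<p<1/2$, and mixing time at most
$\tau$, the worst value is asymptotic to $\ln\tau/(2\ln[1/(1-2p)])$. The lower
bounds hold for every decoder. The upper bounds are reached by belief
propagation.
\end{abstract}

\maketitle

A transmitter that faces a redundant message and a noisy channel usually
removes the redundancy of the message and then adds redundancy of its own.
Shannon \cite{Shannon} determined what any scheme can achieve. Suppose that $L$
message bits, of entropy $H$ per bit, are sent in $N$ uses of a binary
symmetric channel with flip rate $f$. As the bit error rate $P_b$ tends to
zero, the best rate $R=L/N$ tends to
\begin{equation}
R^\star=\frac{\cC}{H},\qquad \cC=1-H_2(f),
\label{cap}
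\end{equation}
where $H_2$ is the binary entropy.

Kanter and Rosemarin \cite{KR} studied messages $s_i\in\{0,1\}$ whose spins
$x_i=(-1)^{s_i}$ have given autocorrelations $C_k=\langle x_ix_{i+k}\rangle$,
$k\le l$. They identified this ensemble with the Ising chain of Boltzmann
weight
\begin{equation}
\exp\Big(\sum_i\sum_{k=1}^{l}y_k\,x_ix_{i+k}\Big),
\label{ising}
\end{equation}
fed the message directly into a sparse code over $GF(2^l)$, and let the decoder
recompute the prior in every iteration. Their simulations for $l=2,3$ came
close to Eq.~(\ref{cap}).

Sparse checks can leave a gap to capacity that no decoder closes. This is
Gallager's bound \cite{Gallager,SU}, which also holds for noninverting Markov
channels \cite{GC}. For independent unbiased message bits the gap can be
avoided. This was predicted by the replica method \cite{KMS} and proved for a
related family under optimal decoding \cite{HA}. Kasai has recently proved it
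for spatially coupled MacKay--Neal codes with three message bits per check
under belief propagation \cite{Kasai1}, and has extended it to symmetric Markov
noise \cite{Kasai2}. These theorems concern uniform messages, that is, messages
that have already been compressed. For a correlated message two questions
remain:
\begin{itemize}
\item for which sources can checks of a fixed size reach Eq.~(\ref{cap})?
\item how large must the checks be, and must they grow with the number of
autocorrelations?
\end{itemize}

By a \emph{source} we mean a binary sequence of entropy $H>0$ in which $s_i$ is
a fixed function of the $i$th state of a stationary, irreducible, aperiodic,
finite Markov chain. Its \emph{mixing time} is the least $\tau$ for which any
two rows of the $\tau$-step transition matrix are within total variation
distance $1/2$. Its \emph{correlation functions} are the averages $\langle
x_S\rangle$ of $x_S=\prod_{i\in S}x_i$ over finite sets $S$, and it is
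\emph{unbiased} if $\langle x_i\rangle=0$. The infinite chain (\ref{ising})
with finite couplings is an unbiased source, whose state is a block of $l$
spins.

A MacKay--Neal code \cite{MacKay} consists of an $N\times L$ matrix $A$ and an
invertible $N\times N$ matrix $B$ over $GF(2)$. It transmits $t=B^{-1}As$, and
the receiver sees $r=t+n$, where $n$ is the noise. The code has \emph{weight}
$K$ if each row of $A$ has at most $K$ ones and each row of $B$ at most two.
Fix $0\le f<1/2$ and put $\theta=1-2f$. Let $K^\star$ be the least $K$ such
that, for every $R<R^\star$ and $\epsilon>0$, there are arbitrarily long codes
of weight $K$ and rate at least $R$ with $P_b\le\epsilon$ under some decoder.
If there is no such $K$, put $K^\star=\infty$.

\medskip
\noindent\textbf{Theorem 1.}
\emph{Let $K^\star(l,\beta)$ be the supremum of $K^\star$ over the chains
(\ref{ising}) with $\sum_k|y_k|\le\beta$. If $0<\beta<1/2$, it is bounded by a
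constant depending only on $\beta$ and $f$. If $\beta>1/2$, then $c\,l\le
K^\star(l,\beta)\le c'l$ for all large $l$, where $c,c'>0$ depend only on
$\beta$ and $f$.}

\medskip
\noindent\textbf{Theorem 2.}
\emph{A source has $K^\star<\infty$ if and only if $\langle x_S\rangle=0$ for
some finite set $S$.}

\medskip
\noindent\textbf{Theorem 3.}
\emph{Fix $0<p<1/2$. As $\tau\to\infty$, the supremum of $K^\star$ over the
unbiased sources with $H\ge H_2(p)$ and mixing time at most $\tau$ is}
\begin{equation}
(1+o(1))\,\frac{\ln\tau}{2\ln[1/(1-2p)]}.
\label{sharp}
\end{equation}

We first derive the three lower bounds from one inequality. We then construct a
code and a message-passing decoder, which give the three upper bounds.
Entropies are in bits, and we use throughout the series
\begin{equation}
\psi(m)\equiv1-H_2\Big(\frac{1-m}{2}\Big)=\sum_{k\ge1}\gamma_km^{2k},\qquad
\gamma_k=\frac{1}{2k(2k-1)\ln2},\qquad\sum_k\gamma_k=1 .
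\end{equation}

The inequality is Gallager's argument, applied after the receiver is given a
hint. Suppose that the rows of $A$ and $B$ have at most $K$ and $g$ ones,
respectively. Let the hint $O$ be a random variable such that $(s,O)$ is
independent of the noise, and suppose that
\begin{equation}
I(s;O)\le\eta L+1,\qquad
\E\,\langle x_S\,|\,O\rangle^2\ge\mu\quad\mbox{whenever }|S|\le K,
\end{equation}
where $\langle\,\cdot\,|O\rangle$ is the conditional average. Each bit of
$Br=As+Bn$ has conditional magnetization $\langle x_S|O\rangle\theta^{g'}$ for
some $|S|\le K$ and $g'\le g$. Since $B$ is invertible and $\psi(m)\ge m^2/2$,
we have $H(r|O)\le N(1-\mu\theta^{2g}/2)$. Fano's inequality now gives
\begin{equation}
L\,[H-H_2(P_b)]\le I(s;r)\le I(s;O)+H(r|O)-NH_2(f)
\le\eta L+1+N\big(\cC-\tfrac12\mu\theta^{2g}\big).
\end{equation}
Let $L\to\infty$, $P_b\to0$ and $R\to R^\star\le1/H$. The capacity can be
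reached only if
\begin{equation}
\mu\,\theta^{2g}\le 2\eta/H .
\label{hint}
\end{equation}
(For $\eta\ge H$ this is trivial.) A hint that costs little information must
therefore be unable to bias all the checks.

The simplest application is to a source with slowly alternating domains. Let
$\omega_i=\pm1$ be the symmetric Markov chain that flips with probability
$1/(2\tau)$, and obtain $x_i$ by reversing each $\omega_i$ independently with
probability $p$. This source is unbiased and has $H\ge H_2(p)$. Its mixing time
is at most $\tau$, because $(1-1/\tau)^\tau\le1/2$. The hint
$O=(\omega_1,\dots,\omega_L)$ has $\eta=H_2(1/(2\tau))$ and $\mu=(1-2p)^{2K}$.
Equation~(\ref{hint}) gives
\begin{equation}
2K^\star\ln\frac{1}{1-2p}\ge\ln\tau-\ln\ln\tau-O(1),
\end{equation}
which is the lower bound in Theorem 3.

Pair couplings alone can produce such domains. Take $y_k=\beta/l$ for all $k\le
l$, with $\beta>1/2$. We claim that there are $\alpha,c_0>0$, depending only on
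$\beta$, such that for large $l$
\begin{equation}
C_k\ge c_0\qquad\mbox{for all }k\le W\equiv\lfloor e^{\alpha l/2}\rfloor .
\label{long}
\end{equation}
Open each bond of length at most $l$ independently with probability
$\tanh(\beta/l)$. By the random-cluster representation and its comparison with
independent percolation \cite{Grimmett}, $\langle x_ix_j\rangle$ is at least
the probability that $i$ and $j$ are connected.

We use the following theorem of Bollob\'as, Janson and Riordan \cite{BJR}. Let
a graph on $V$ vertices have independent edges with probabilities $a_{ij}/V$.
Suppose that the matrices $(a_{ij})$, viewed as step functions on $[0,1]^2$,
converge in $L^1$ to an irreducible kernel whose integral operator has norm
greater than one. Then there is $\rho_0>0$ such that for each $\epsilon>0$,
except with probability exponentially small in $V$, the largest component has
at least $(\rho_0-\epsilon)V$ vertices and every other has fewer than
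$\epsilon V$.

For an interval of $\Gamma l$ sites the limiting kernel is $\beta\Gamma$ within
distance $1/\Gamma$ of the diagonal and zero elsewhere. It is irreducible, and
its norm is at least its integral, $\beta(2-1/\Gamma)$. Fix an integer $\Gamma$
for which this exceeds one, and divide the line into cells of $V=\Gamma l$
sites. Put $\rho=\rho_0/2$, and call a component large if it has at least $\rho
V$ sites. Call a cell good if the graph inside it has a large component, and
the graph inside its union with its two neighbors has only one. The theorem,
applied with $\Gamma$ and with $3\Gamma$, shows that a cell is good with
probability at least $1-e^{-\alpha l}$ for some $\alpha>0$.

Let $\mathcal E_i$ be the event that $i$ lies in a large component of the graph
inside $[i-V,i+V]$. In a good cell it holds for at least $\rho V$ sites, so
translation invariance gives $\Pr(\mathcal E_i)\ge\rho/2$. These events are
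increasing, so $\Pr(\mathcal E_i\cap\mathcal E_j)\ge\rho^2/4$ by Harris's
inequality. If both occur, and all cells from that of $i$ to that of $j$ are
good, then $i$ and $j$ are connected. For $|i-j|\le W$ this has probability at
least $\rho^2/4-(W+1)e^{-\alpha l}$, which proves Eq.~(\ref{long}) with
$c_0=\rho^2/5$.

Now let the hint consist of the spins at the multiples of $W$ in $[0,L]$, so
that $\eta=1/W$. Write $i'=W\lfloor i/W\rfloor$. The product $\prod_{i\in
S}x_{i'}$ is a function of $O$. The Cauchy--Schwarz inequality and Griffiths'
inequality $\langle x_Sx_{S'}\rangle\ge\langle x_S\rangle\langle
x_{S'}\rangle\ge0$ \cite{Griffiths} give
\begin{equation}
\E\,\langle x_S|O\rangle^2\ge\Big\langle\prod_{i\in S}x_ix_{i'}\Big\rangle^2
\ge c_0^{2K}.
\end{equation}
In any chain with $\sum|y_k|\le\beta$ the field on a spin is at most $2\beta$
in magnitude. Conditioning on all the other spins therefore gives
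\begin{equation}
H\ge H_2(p_\beta),\qquad p_\beta=1/(1+e^{4\beta}).
\label{ent}
\end{equation}
Equation~(\ref{hint}) becomes
\begin{equation}
K\ln(1/c_0)+g\ln(1/\theta)\ge\alpha l/4-O(1).
\label{linear}
\end{equation}
With $g=2$ this is the lower bound in Theorem 1.

For the necessity in Theorem 2 no hint is needed. Suppose that no correlation
function vanishes, and let $m_K$ be the infimum of $|\langle x_S\rangle|$ over
$|S|\le K$. Then $m_1>0$, and we show by induction that $m_K>0$. If $S$
consists of two nonempty parts $S_1,S_2$ separated by a gap of at least
$j\tau$, then
\begin{equation}
|\langle x_S\rangle-\langle x_{S_1}\rangle\langle x_{S_2}\rangle|\le2^{1-j}.
\end{equation}
For a large fixed $j$ this gives $|\langle x_S\rangle|\ge m_{K-1}^2/2$. Up to
translation, only finitely many sets of at most $K$ sites have no such gap.
Hence $m_K>0$, and Eq.~(\ref{hint}) fails with $\eta=0$ and $\mu=m_K^2$.

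We turn to the upper bounds. The property of the source that controls the
weight is its response to an arbitrary external field:
\begin{equation}
\Big\langle\exp\sum_i\lambda_ix_i\Big\rangle\le
\exp\Big(\frac{\sigma^2}{2}\sum_i\lambda_i^2\Big)
\quad\mbox{for all finitely supported real }\lambda .
\label{subg}
\end{equation}
This forces the source to be unbiased.

\medskip
\noindent\textbf{Proposition.}
\emph{Let $0<p<1/2$ and $(1-2p)^2<u_*<1$. There is $K_0=K_0(f,p,u_*)$ such that
every source with $H\ge H_2(p)$ that satisfies Eq.~(\ref{subg}) has $K^\star\le
K$ whenever}
\begin{equation}
K\ge K_0,\qquad u_*^{K-2}\le\frac{\cC}{16\sigma^2}.
\label{cond}
\end{equation}

The code is a spatially coupled \cite{KRU} repeat-accumulate code built from
two kinds of blocks. It is enough to treat rates $\cC/2\le R<R^\star$.

A \emph{source block} consists of $T$ consecutive message bits. Its entropy is
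$hT$, where $h\ge H$ and $h\to H$ as $T\to\infty$. It has $D=dT$ sockets, with
$\lfloor d\rfloor$ or $\lceil d\rceil$ of them carrying a copy of each bit. For
every large $T$ we can choose the integer $D$ so that $R<K/d<\cC/h$. Then
\begin{equation}
KH_2(p)\le d\le\frac{2K}{\cC},\qquad
U_0\equiv\frac{\cC}{K}-\frac hd>0 .
\label{deg}
\end{equation}
A \emph{channel block} has $M$ checks with $K$ sockets each. It transmits
$t_j=t_{j-1}+\pi_j$ for $j=1,\dots,M$, where $t_0=0$ and $\pi_j$ is the parity
of the sockets of check $j$.

Place source blocks at positions $1,\dots,\Lambda$ and channel blocks at
positions $1,\dots,\Lambda+w-1$. Use the same large number of sockets of each
kind at each position, and split them at random into $w$ equal groups numbered
$0,\dots,w-1$. Match group $k$ of source position $i$ at random with group $k$
of channel position $i+k$. Unmatched channel sockets receive the known bit $0$.
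The code has weight $K$ and rate $(K/d)\Lambda/(\Lambda+w-1)$. We take
$w>1/U_0$, and then $\Lambda$ so large that the rate exceeds $R$. The length
$M$ is arbitrary.

The decoder is belief propagation between blocks. Each round has two steps.
\begin{itemize}
\item A channel block sends to each socket the likelihood of its bit, given the
received bits of the block and the messages on the other sockets.
\item A source block sends to each socket the probability of its bit, given the
prior of the block and the messages on the other sockets.
\end{itemize}
The second step follows the idea of the dynamical prior of Ref.~\cite{KR}. Here
it is computed exactly within a long block by the transfer matrix, and a
message is never fed back to the socket it came from.

To follow the decoder, call a probability measure $a$ on $[0,1]$ a
\emph{density}. To observe a bit through $a$ is to draw $m$ from $a$ and to be
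told $m$ together with the bit, flipped with probability $(1-m)/2$. Every
symmetric binary-input channel is equivalent to such an observation. Let
$\zero$ and $\one$ be the point masses at $0$ and $1$, and define
\begin{equation}
a[k]=\int m^{2k}\,a(dm),\qquad (a,b)=\sum_k\gamma_k\,a[k]\,b[k],
\end{equation}
extended linearly to differences of densities. Write $a\succeq a'$ if
$\int\phi\,da\ge\int\phi\,da'$ for all continuous convex nondecreasing $\phi$.
Equivalently, an observation through $a'$ can be simulated from one through $a$
\cite{RU}. This implies $a[k]\ge a'[k]$ for all $k$, so monotone sequences of
densities converge weakly.

Choose a socket of a source block uniformly, and observe all the other sockets
independently through $a$. Let $F(a)$ be the law of the magnitude of the
posterior magnetization of the chosen socket. Define $G(b)$ in the same way for
a channel block whose socket bits are independent and uniform, and whose
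received bits are also known. Both maps preserve $\succeq$, by Jensen's
inequality, and both are weakly continuous. The messages leaving source
position $i$ and channel position $j$ have densities $b_i$ and $a_j$, which
evolve by
\begin{equation}
a_j\leftarrow G(\bar b_j),\quad b_i\leftarrow F(\bar a_i),\qquad
\bar b_j=\frac1w\sum_{k=0}^{w-1}b_{j-k},\quad
\bar a_i=\frac1w\sum_{k=0}^{w-1}a_{i+k}.
\label{DE}
\end{equation}
Here $b_i$ starts from $\zero$ for $1\le i\le\Lambda$ and is held at $\one$
elsewhere.

To justify Eq.~(\ref{DE}), fix the number of rounds and let the number of
blocks per position tend to infinity. The neighborhood that determines a
message is a tree with probability tending to one. Its source blocks occupy
random, hence distant, places in the message, so they become independent. On
the limiting tree the decoder computes exact posteriors.

A bit entering a channel block is unbiased. It is the sum of a known guess and
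an error whose conditional probability is $(1-m)/2$, where $m$ is the magnitude
of its message. Subtract from the received bits the contribution of the guesses
on all sockets but one. The result, together with the magnitudes, is a
sufficient statistic for the remaining bit, and has the same law as in the
definition of $G$. Flipping that bit translates the result by a fixed vector,
so the outgoing message is a symmetric channel. A source block therefore sees
independent symmetric observations of its sockets, as in the definition of $F$.
This proves Eq.~(\ref{DE}) by induction.

We analyze the recursion by the potential method of Ref.~\cite{KYMP}, adapted
to whole blocks. Let $z$ denote the socket bits of a block and $O$ their
observations, through $a$ for a source block and through $b$ for a channel
block. Put
\begin{equation}
\Phi(a)=(a,\one)-\frac{I(z;O)}{D},\qquad
\Psi(b)=(b,\one)-\frac{I(z;O|r)}{MK},\qquad
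U(a,b)=\Phi(a)+\Psi(b)-(a,b).
\end{equation}
Each mutual information is affine in the density used on any one socket. An
observation of strength $m$, of a bit whose magnetization given everything else
is $m'$, adds the information $\psi(m)-\psi(mm')$. Summing over the sockets, we
find that the derivative of $\Phi$ in a direction $\dot a$ is $(\dot a,F(a))$,
and that of $\Psi$ is $(\dot b,G(b))$. Integration along a segment and
monotonicity give, for $a\succeq a'$ and $b\succeq b'$,
\begin{equation}
\Phi(a)-\Phi(a')\le(a-a',F(a)),\qquad
\Psi(b)-\Psi(b')\le(b-b',G(b)).
\label{convex}
\end{equation}

In a channel block $r$ is uniform, and it is independent of $O$ given $z$.
Hence $I(z;O|r)=MK(b,\one)-I(r;O)$ and $\Psi(b)=[M-H(r|O)]/(MK)$. Moreover
$H(r|O)\ge H(\pi|O)=M(1-\sum_k\gamma_kb[k]^K)$. For a source block $I(z;O)\le
hT$. It follows that
\begin{equation}
\Psi(b)\le\frac{b[1]^K}{K},\qquad\Psi(\one)=\frac{\cC}{K},\qquad
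U(a,\one)\ge U_0\quad\mbox{for all }a.
\label{psi}
\end{equation}

Now run Eq.~(\ref{DE}) with $\Lambda=\infty$. This can only lower the
densities. They increase with the number of rounds and decrease with the
position. They thus converge to a decreasing stationary profile $(a_i,b_i)$,
whose limit $(a,b)$ as $i\to\infty$ satisfies
\begin{equation}
b=F(a),\qquad a=G(b).
\label{fix}
\end{equation}
Far to the left the profile equals $(G(\one),\one)$. At all positions
$a_j=G(\bar b_j)$ and $b_i\succeq F(\bar a_i)$. Apply Eq.~(\ref{convex}) to
consecutive terms of $\bar a$ and of $\bar b$, and sum. Since
$\sum_j(a_j,\bar b_j-\bar b_{j+1})=\sum_i(\bar a_i,b_i-b_{i+1})$, we obtain
\begin{align}
\Phi(G(\one))-\Phi(a)+\Psi(\one)-\Psi(b)
&\le\sum_i\big[(\bar a_i-\bar a_{i+1},b_i)+(\bar a_i,b_i-b_{i+1})\big]
\nonumber\\
&=(G(\one),\one)-(a,b)+\sum_i(\bar a_i-\bar a_{i+1},b_i-b_{i+1}).
\end{align}
The moments of $\bar a_i-\bar a_{i+1}=(a_i-a_{i+w})/w$ lie in $[0,1/w]$, so the
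last sum is at most $1/w$. By Eq.~(\ref{psi}),
\begin{equation}
U(a,b)\ge U_0-1/w>0 .
\label{pos}
\end{equation}

The main step is to show that Eqs.~(\ref{fix}) and (\ref{pos}) force $b$ to be
almost perfect. Put $u=b[1]$ and $v=a[1]$. Then
\begin{equation}
\theta^4u^{K-1}\le v\le u^{K-1}.
\label{uv}
\end{equation}
For the upper bound, reveal all the parities $\pi_j$. For the lower bound,
estimate a socket of check $j$ from $r_j+r_{j-1}$ (with $r_0=0$) and the other
$K-1$ sockets of that check alone. We consider three ranges of $u$.

(a) \emph{Suppose that $u\le u_*$.} By Eq.~(\ref{subg}) and the Gibbs
variational principle, a distribution with magnetizations $m_i$ has relative
entropy at least $\gamma_1\sum m_i^2/\sigma^2$ with respect to the prior of a
block. Applying this to the posterior and averaging gives
\begin{equation}
\sum_{i=1}^T\E\,\langle x_i|O\rangle^2\le\frac{\sigma^2}{\gamma_1}\,I(z;O).
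\end{equation}
Observe the sockets through $a^\lambda=\lambda a+(1-\lambda)\zero$, where
$0\le\lambda\le1$. Then $I(z;O)\le D(a^\lambda,\one)\le D\lambda v$. Each bit
has at most $2d$ sockets, so
\begin{equation}
F(a^\lambda)[1]\le\kappa\lambda v,\qquad\kappa=2d\sigma^2/\gamma_1 .
\end{equation}
In particular $u\le\kappa v$. All the moments of $b-F(a^\lambda)$ are
nonnegative, and keeping only the first gives
\begin{equation}
(a,b)-\Phi(a)=\int_0^1\big(a,b-F(a^\lambda)\big)\,d\lambda
\ge\gamma_1v\int_0^1(u-\kappa\lambda v)_+\,d\lambda
=\frac{\gamma_1u^2}{2\kappa}\ge\frac{\cC u^2}{16K\sigma^2}.
\end{equation}
The last step uses $\gamma_1^2>1/2$ and Eq.~(\ref{deg}). By Eqs.~(\ref{psi})
and (\ref{cond}), $KU\le u^K-\cC u^2/(16\sigma^2)\le0$. This contradicts
Eq.~(\ref{pos}).

(b) \emph{Suppose that $u>u_*$ and $\xi\equiv u^{K-1}\le K^{-2/3}$.} The mean
entropy of a socket bit, given the observations of the other sockets, is
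$(\one,\one-b)$. Since $b[k]\ge u^k$ and $H_2(q)\le2\sqrt{q(1-q)}$,
\begin{equation}
(\one,\one-b)\le H_2\Big(\frac{1-\sqrt u}{2}\Big)\le\sqrt{1-u}.
\label{hb}
\end{equation}
Each bit has at least $d-1$ sockets, so $\sum_iH(x_i|O)\le
T[(\one,\one-b)+1/d]$. Hence $I(z;O)\ge T(\Delta-1/d)$, where
$\Delta=H_2(p)-H_2((1-\sqrt{u_*})/2)$ is positive by the choice of $u_*$.
Equations (\ref{uv}) and (\ref{hb}) also give $(a,\one-b)\le\xi\sqrt{1-u}$, and
$1-u\le\ln(1/\xi)/(K-1)$. Write $U=\Psi(b)+(a,\one-b)-I(z;O)/D$. Once
$d>1/\Delta$, we get
\begin{equation}
KU\le\xi+\frac{K}{\sqrt{K-1}}\,\xi\sqrt{\ln(1/\xi)}
-\frac{\cC}{2}\Big(\Delta-\frac1d\Big).
\end{equation}
The first two terms are $O(K^{-1/6}\sqrt{\ln K})$, and $d\ge KH_2(p)$. For
large $K_0$ the right side is negative, again a contradiction.

(c) \emph{Thus $u^{K-1}>K^{-2/3}$.} Put $\delta=1-u$, and estimate a source
socket from the other copies of the same bit alone. There are at least $d-2$ of
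them. For an unbiased bit the Bhattacharyya parameter $\E\sqrt{1-m^2}$ bounds
$\E(1-m^2)$ from above and is multiplicative over independent observations. For
one observation through $a$ it is at most $\sqrt{1-v}$. Therefore
\begin{equation}
\delta\le(1-v)^{(d-2)/2}
\le\exp\big[-\tfrac12\theta^4K^{-2/3}(KH_2(p)-2)\big].
\label{small}
\end{equation}

Next take an integer $J\ge1$ and a socket of a check $j$ with $J<j\le M-J$.
Accept the observed values of all the other sockets of the checks
$j-J+1,\dots,j+J-1$. Each is wrong with probability at most $\delta/2$, so all
are right except with probability $JK\delta$. If they are right,
$r_j,\dots,r_{j+J-1}$ yield $J$ noisy copies of $t_j$, and
$r_{j-J},\dots,r_{j-1}$ yield $J$ noisy copies of $t_{j-1}$. Each of the two
majority votes fails with probability at most $e^{-J\theta^2/2}$, and together
they determine the chosen socket. Since $\E(1-m^2)$ is at most four times the
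error probability of any estimate,
\begin{equation}
1-v\le4JK\delta+8e^{-J\theta^2/2}+2J/M,
\end{equation}
where the last term covers the checks near the ends of the block.

If $\delta\ge1/M$, the choice $J=\lceil\delta^{-1/2}\rceil$ gives
$1-v\le(8K+20/\theta^2)\sqrt\delta$. For $d\ge10$ we have $\delta\le(1-v)^4$,
and hence $\delta\ge(8K+20/\theta^2)^{-4}$. For large $K_0$ this contradicts
Eq.~(\ref{small}). We conclude that $\delta<1/M$. All the conditions placed on
$K_0$ involve only $f$, $p$ and $u_*$.

Every density of the stationary profile satisfies $b_i\succeq b$. After
finitely many rounds, therefore, $b_i[1]\ge1-2/M$ at all positions
$1,\dots,\Lambda$, and a socket is decoded wrongly with probability at most
$1/M$. Passing from sockets to bits costs at most a factor of two. Thus for
every large $T$ and every $M$ there are arbitrarily long codes in the ensemble
with rate above $R$ and
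\begin{equation}
P_b\le3/M .
\label{pb}
\end{equation}
This proves the Proposition.

It remains to estimate $\sigma$, which we do by the standard martingale method
\cite{conc}. Expose an unbiased source one step at a time. Suppose that, given
the earlier steps, step $i$ moves the conditional mean of $\sum\lambda_jx_j$
within an interval of length $2\sum_jQ_{ij}|\lambda_j|$. If $Q$ is nonnegative
with row and column sums at most $\sigma$, its operator norm is at most
$\sigma$, and Hoeffding's lemma gives Eq.~(\ref{subg}).

For a source of mixing time one, expose the Markov states. We may take
$Q_{ij}=2^{i-j}$ for $j\ge i$ and zero otherwise, so that $\sigma=2$. For
mixing time $\tau$ this applies to each residue class of sites modulo $\tau$.
H\"older's inequality over the $\tau$ classes then gives $\sigma^2=4\tau$. By
the Proposition,
\begin{equation}
K^\star\le\max\Big\{K_0,\;2+\Big\lceil\frac{\ln(64\tau/\cC)}{\ln(1/u_*)}
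\Big\rceil\Big\}.
\label{upper}
\end{equation}
Letting $\tau\to\infty$ and then $u_*\downarrow(1-2p)^2$ completes the proof of
Theorem 3.

For the chains of Theorem 1 we take $p=p_\beta$, by Eq.~(\ref{ent}). The
couplings that cross a given point have total magnitude $\sum k|y_k|\le\beta
l$. Changing the past therefore changes the conditional probability of the next
$l$ spins by a factor of at most $e^{4\beta l}$. Hence any two rows of the
$l$-step transition matrix are within distance $1-e^{-4\beta l}$, and $\tau\le
l\lceil e^{4\beta l}\rceil$. Equation~(\ref{upper}) gives $K^\star\le c'l$.

If $\beta<1/2$, expose the spins themselves. Flipping $x_j$ changes the law of
$x_i$ given all the other spins by at most $Y_{ij}=|y_{|i-j|}|$ in total
variation, where $y_k=0$ for $k=0$ and $k>l$. The symmetric matrix $Y$ has row
sums at most $2\beta<1$. Dobrushin's comparison theorem \cite{Georgii} then
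states that, whichever other spins are held fixed, changing a fixed spin $x_i$
changes the mean of $x_j$ by at most $2Q_{ij}$, with $Q=\sum_{k\ge0}Y^k$. Thus
$\sigma=1/(1-2\beta)$ works for every $l$, and the Proposition completes the
proof of Theorem 1.

Finally, let a possibly biased source have $\langle x_S\rangle=0$. We may
assume that $S\subset\{0,\dots,k\}$ and $k\in S$. The parities
$s'_i=\sum_{j\in S}s_{i+j}$ form an unbiased source, whose state is a run of
$k+1$ states of the original chain. Its entropy is $H$, because
$(s_1,\dots,s_{T+k})$ and $(s_1,\dots,s_k,s'_1,\dots,s'_T)$ determine each
other. The Proposition applies to it with some finite $K$.

Cut the message into blocks of $T+k$ bits. Use the $T$ parities of each block
as a source block of the above code, and send each of its first $k$ bits
separately, $\lceil\sqrt T\rceil$ times. The resulting code has weight $|S|K$.
The repetitions cost $O(T^{-1/2})$ channel uses per message bit. Counting a
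whole block as lost whenever one of its parities or repeated bits is lost,
Eq.~(\ref{pb}) gives
\begin{equation}
P_b\le3T/M+k\,e^{-\theta^2\sqrt T/2}.
\end{equation}
Taking first $T$ and then $M$ large completes the proof of Theorem 2.

Bias alone therefore does not decide the matter. Independent biased bits have
$K^\star=\infty$, as in Gallager's bound. So does a ferromagnetic chain in a
positive field, by Griffiths' inequality. The first-order Markov chain in which
the pairs $00,01,10,11$ have probabilities $\frac38,\frac14,\frac14,\frac18$ is
also biased, but it has $C_1=0$ and hence a finite $K^\star$.

Encoding takes $O(L)$ operations. So does each round of decoding for a fixed
source, since both block computations are transfer-matrix recursions. The
number of rounds depends on the rate and on the target error, but not on $L$.

The lower bounds were proved for any row weight $g$ of $B$, so they also apply
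to codes over larger fields. A check on $\nu$ symbols of $GF(q)$, with $q$ a
power of two, consists of binary checks on at most $\nu\log_2q$ bits. By
Eq.~(\ref{linear}), reaching capacity for $y_k=\beta/l$ with $\beta>1/2$
requires $\nu\log_2q$ to be at least of order $l$. With a bounded number of
symbols per check, the exponential growth of the field size with $l$ in
Ref.~\cite{KR} cannot be avoided for these sources.

We have not optimized $K_0$, which is large, and the results concern bit errors
in the limit $P_b\to0$, not block errors. The borderline value $\beta=1/2$ is
left open. Within these limits, every chain with finitely many finite pair
couplings can be sent uncompressed, arbitrarily close to capacity, with checks
whose size does not depend on the remaining gap. Below total coupling $1/2$ one
size serves for every number of autocorrelations. Above it, the size needed in
the worst case grows in proportion to that number.

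\end{document}
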